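\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\ERS}{E_{\mathrm{RS}}}
\begin{document}

\title{Deadline-aware Tracking of a Markov Source: Limits on the Consecutive Error Violation Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite Markov source is tracked over an erasure channel with state-dependent success probabilities in $(0,1)$, and the receiver holds the last delivered sample. We assume that the source is irreducible and remains so when any one state is deleted. For every positive sampling budget, we determine the smallest probability that the current error has lasted more than $n$ slots, over all causal policies with acknowledgments, up to a factor independent of $n$. Its exponent is given by an explicit elimination procedure on Perron roots. Unless all states are eliminated at once, it is strictly larger than the best exponent of the state-aware randomized stationary policy of Salimnejad, Kountouris, and Pappas. If the logarithms of the erasure probabilities are within a factor $\kappa$ of each other, the supremum of the ratio of the two exponents is exactly $1+\kappa$, and it is exactly $1+\kappa/(1+\kappa)$ for two-state sources. Both suprema are approached without acknowledgments and with a vanishing sampling rate.
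\end{abstract}

\section{Introduction}
A remote actuator can often tolerate a wrong command for a few time slots, but it fails if the error persists beyond a deadline. The relevant measure of reliability is then the tail of the error duration. Salimnejad, Kountouris, and Pappas \cite{SKP} formalized this as the \emph{consecutive error violation probability}, the fraction of time in which the ongoing error is more than $n$ slots old. They computed it for a two-state source under their state-aware randomized stationary (RS) policy, which samples each state with its own probability.

In this paper, we ask how small this probability can be made by any policy. Since a delivered sample ends an error at once, it may seem that the transmitter should never wait. However, a delivery also leaves the receiver with a new value, and some values lead to long errors more easily than others. An RS policy can exploit this only by reporting a risky state less often. It is exponentially better to withhold that state until the ongoing error becomes as dangerous as the error that reporting it could cause. We show that this balance determines the optimal exponent.

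\subsection{Related work}
The consecutive error was studied in \cite{SKP2}, where waiting before sampling is used to meet a sampling constraint. It is a form of the age of incorrect information \cite{AoII}. For closely related models, threshold policies are known to be optimal. The work \cite{LP1} treats missed and false alarms of a binary source. The work \cite{LP2} allows general nondecreasing penalties of an age that resets when the error type changes. Thresholds that depend on both the source state and the estimate are shown to be optimal for continuous-time sources in \cite{CAU}. Recent extensions cover phase-type delays \cite{CUA} and hybrid ARQ \cite{BETT}.

These works find the thresholds numerically for a given penalty. To our knowledge, none of them determines how the minimum violation probability depends on the deadline. We take from them the multi-threshold form of our policy. Balancing exponentially small transition rates is a familiar idea from the theory of metastability \cite{FW}. The new elements here are the exponent, the explicit thresholds, the converse, and the sharp comparison with the RS policy.

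\subsection{Contributions}
We use the model of \cite{SKP}, with any number of source states. All results assume a receiver that holds the last sample, success probabilities in $(0,1)$, and an irreducible source that remains irreducible after deleting any one state.
\begin{enumerate}
\item We assign an explicit index $\beta_j$ to every state $j$. For every positive sampling budget, the minimum violation probability is $\Theta(e^{-nE^*})$, where $E^*=\max_j\beta_j$.
\item We give the best exponent that is compatible with the joint source and estimate distribution, and with the sampling rate, of any given nonzero RS policy. It is the smallest index among the states that this policy samples.
\item We construct feedback-free policies with a vanishing sampling rate. For two-state sources, they attain $E^*$.
\item We determine when the RS policy is exponentially suboptimal and the largest factor that it can lose in the exponent. With equal success probabilities, the supremum of this factor is $3/2$ for two states and $2$ in general.
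\end{enumerate}

\section{System Model}
The source $X(t)$ is a Markov chain on a set $\X$ of $N\geq2$ states, with transition matrix $P$ and stationary distribution $\mu$. In slot $t\geq1$, the transmitter observes $X(t)$ and decides whether to sample and transmit it. A transmission of state $i$ is delivered in the same slot with probability $s_i$, independently of everything else. The receiver sets $\hat X(t)=X(t)$ after a delivery, and $\hat X(t)=\hat X(t-1)$ otherwise. Initially, $\hat X(0)=X(0)$. We write $\sigma_i=-\ln(1-s_i)$, and $P_{-j}$ denotes $P$ without row and column $j$.

\begin{assumption}\label{as}
All $s_i$ lie in $(0,1)$, the matrix $P$ is irreducible, and every $P_{-j}$ is irreducible and nonzero.
\end{assumption}

Assumption~\ref{as} holds throughout. It covers the two-state source of \cite{SKP}, with $P_{0,1}=p$, $P_{1,0}=q$, and $0<p,q<1$. For $N\geq3$, it covers every source with positive off-diagonal entries, such as the three-state source of \cite{SKP}. It excludes birth-death chains with $N\geq3$.

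A \emph{policy} is any causal, possibly randomized, rule based on the observed source states and on instantaneous acknowledgments of earlier transmissions. It is \emph{feedback-free} if it does not use the acknowledgments.

The consecutive error is $C_E(t)=0$ if $X(t)=\hat X(t)$, and $C_E(t)=C_E(t-1)+1$ otherwise. The frequency of a sequence of events $\mathcal A(t)$ is
\begin{equation}
\fr{\mathcal A}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[\mathcal A(t)].
\end{equation}
The sampling rate is the frequency of transmissions. We put $\pi_{i,j}=\fr{X=i,\hat X=j}$; the cost of actuation error in \cite{SKP} is a linear combination of these numbers. The violation probability for the deadline $n$ is
\begin{equation}
V_n=\fr{C_E>n}.
\end{equation}
Let $V_n^*(\eta)$ be its infimum over all policies with sampling rate at most $\eta$. The \emph{exponent} of a sequence of policies, one for each deadline, is $\liminf_{n\to\infty}(-\frac1n\ln V_n)$.

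\section{Sampling and Transmission Policies}
\subsection{State Indices}
Suppose that the receiver holds $j$ and that exactly the states in $S\subseteq\X$ are transmitted. An error then evolves according to the substochastic matrix
\begin{equation}
M_j(S)=\Big(P_{i,l}\big(1-s_l\mathbf 1\{l\in S\}\big)\Big)_{i,l\neq j}.
\end{equation}
With $\rho$ denoting the spectral radius, define the decay rates
\begin{equation}
\Lambda_j(S)=-\ln\rho\big(M_j(S)\big),\qquad a_j=\Lambda_j(\emptyset).
\end{equation}
By the Perron--Frobenius theorem \cite{Seneta}, $\Lambda_j(S)$ is positive and finite, and it is a strictly increasing function of the set $S\setminus\{j\}$.

The indices are computed by elimination. Start with $S=\X$, $\gamma=0$, and $\tau_j=1$ for all $j$. While $S\neq\emptyset$, repeat the following steps.
\begin{enumerate}
\item Let $\Delta=\min_{j\in S}\tau_j\Lambda_j(S)$, and increase $\gamma$ by $\Delta$.
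\item For each $j\in S$, decrease $\tau_j$ by $\Delta/\Lambda_j(S)$.
\item For each $j\in S$ with $\tau_j=0$, set $\beta_j=\gamma$ and remove $j$ from $S$.
\end{enumerate}
This requires at most $N(N+1)/2$ Perron roots. With $S_\gamma=\{i:\beta_i>\gamma\}$, the indices satisfy
\begin{equation}\label{index}
\int_0^{\beta_j}\frac{d\gamma}{\Lambda_j(S_\gamma)}=1,\qquad j\in\X.
\end{equation}
We define $E^*=\max_j\beta_j$.

Informally, $e^{-n\beta_i}$ is the risk of a violation that is created by delivering state $i$. When the ongoing error carries the risk $e^{-n\gamma}$, only the states in $S_\gamma$ are worth sending. Equation \eqref{index} says that the risk grows from $e^{-n\beta_j}$ to one in exactly $n$ slots.

\subsection{Policies}
We consider the RS policy and two deadline-aware policies.
\begin{enumerate}
\item \emph{RS policy \cite{SKP}:} given $\alpha\in[0,1]^N$, state $i$ is transmitted when an independent coin with bias $\alpha_i$ shows heads.
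\item \emph{Guarded RS policy:} given $\alpha$ and an integer $0\leq w<n$, the transmitter follows the RS policy. In addition, it transmits whenever $X(t)=i$, $\hat X(t-1)=j\neq i$, and
\begin{equation}\label{guard}
C_E(t-1)+1>w+(n-w)x_{j,i},
\end{equation}
where
\begin{equation}
x_{j,i}=\int_{\min\{\beta_i,\beta_j\}}^{\beta_j}\frac{d\gamma}{\Lambda_j(S_\gamma)}.
\end{equation}
\item \emph{List policy:} the parameters are an integer $K\geq1$ and numbers $d_i\geq0$ with $\min_id_i=0$. Let $\mathcal L(t)$ be the set of values of the last $Kn$ samples transmitted up to slot $t$, or of all of them if there are fewer. Here $X(0)$ counts as a delivered sample. Let $A_j(t)$ be the number of consecutive slots, ending at $t$, in which the source differs from $j$. The state $X(t)=i$ is transmitted if and only if some $j\in\mathcal L(t-1)\setminus\{i\}$ satisfies
\begin{equation}\label{list}
d_i<d_j+a_jA_j(t)/n.
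\end{equation}
This policy is feedback-free.
\end{enumerate}

\section{Preliminary Performance Analysis}
We first find the exponent that existing policies can reach. Define
\begin{equation}\label{ers}
\ERS=\max_{\emptyset\neq S\subseteq\X}\ \min_{j\in S}\Lambda_j(S).
\end{equation}

\begin{lemma}\label{rs}
Under Assumption~\ref{as}, the infimum of $V_n$ over all RS policies, with no sampling constraint, is $e^{-n\ERS+O(\ln n)}$. Moreover, every policy that does not depend on $n$ has exponent at most $\ERS$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:rs}.

\begin{remark}
The second statement applies to the uniform, change-aware, and semantics-aware policies compared in \cite{SKP}, and to every policy optimized for a fixed age penalty. Any improvement on $\ERS$ must use the deadline.
\end{remark}

\section{Minimum Violation Probability}
\subsection{Lower Bound and Achievability}
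Our main converse shows that a policy pays for every state that it tracks.

\begin{theorem}\label{conv}
Under Assumption~\ref{as}, there is $c>0$, depending only on $P$ and $(s_i)$, such that every policy satisfies
\begin{equation}
V_n\geq c\,\pi_{j,j}\,e^{-n\beta_j}\quad\text{for all }n\geq0,\ j\in\X.
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:conv}.

\begin{theorem}\label{ach}
Let Assumption~\ref{as} hold, let $\alpha\neq0$, and put $b(\alpha)=\min\{\beta_j:\alpha_j>0\}$. There are $c,C>0$, independent of $n$ and $w$, such that the guarded RS policy satisfies
\begin{equation}
V_n\leq Ce^{-(n-w)b(\alpha)}.
\end{equation}
Its sampling rate and its frequencies $\pi_{i,j}$ differ from those of the RS policy by at most $Ce^{-cw}$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:ach}.

\begin{corollary}\label{main}
Let Assumption~\ref{as} hold.
\begin{enumerate}
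\item For every $\eta\in(0,1]$, there are $c,C>0$ such that
\begin{equation}
ce^{-nE^*}\leq V_n^*(\eta)\leq Ce^{-nE^*}\quad\text{for all }n.
\end{equation}
\item Fix $\alpha\neq0$. Among the sequences of policies whose sampling rates and frequencies $\pi_{i,j}$ converge to those of the RS policy with parameter $\alpha$, the largest exponent is $b(\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{resid} in Appendix~\ref{app:basic}, $\max_j\pi_{j,j}$ is bounded away from zero over all policies. Hence Theorem~\ref{conv} gives the lower bound in 1). For the upper bound, put $\alpha_j=\eta/2$ on one state of largest index and zero elsewhere. Apply Theorem~\ref{ach} with a constant $w$ for which the extra sampling rate is at most $\eta/2$. The finitely many $n\leq w$ are absorbed into $C$.

In 2), the RS policy has $\pi_{j,j}\geq\mu_j\alpha_js_j$, so Theorem~\ref{conv} bounds the exponent by $b(\alpha)$. Theorem~\ref{ach} with $w=\lfloor\sqrt n\rfloor$ attains it.
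\end{proof}

\begin{remark}
If the largest index is attained by a single state, a policy with exponent $E^*$ keeps the receiver in that state almost all the time. Part 2) describes what is possible when the average actuation cost must also be preserved.
\end{remark}

\subsection{Feedback-Free Policies}
For $d\in[0,\infty)^N$ with $\min_id_i=0$, define
\begin{equation}\label{F}
F(d)=\min_j\Big[d_j+\int_0^1\!\Lambda_j\big(\{i:d_i<d_j+a_jx\}\big)\,dx\Big].
\end{equation}

\begin{theorem}\label{free}
Under Assumption~\ref{as}, for every such $d$ there is a sequence of list policies whose sampling rates tend to zero and whose exponent is at least $F(d)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:free}.

\subsection{Two-State Source}
Here $a_0=-\ln(1-q)$ and $a_1=-\ln(1-p)$. Label the states so that $a_0+\sigma_1\leq a_1+\sigma_0$. State $0$ is eliminated first, with $\beta_0=a_0+\sigma_1$, and
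\begin{equation}\label{two}
\ERS=\max\{a_1,\beta_0\},\qquad
E^*=a_1+\frac{\sigma_0\beta_0}{a_1+\sigma_0}.
\end{equation}
State $0$ is withheld for the fraction $x_{1,0}=1-\beta_0/(a_1+\sigma_0)$ of the deadline. For $d_1=0$ and $d_0=a_1x_{1,0}$, both terms of the minimum in \eqref{F} equal $\beta_0+a_1x_{1,0}=E^*$. Thus, for two states, the optimal exponent requires no acknowledgments.

\section{Gain over the RS Policy}
We now determine how far the exponent of the RS policy can be improved.

\begin{theorem}\label{gain}
Consider the systems that satisfy Assumption~\ref{as}.
\begin{enumerate}
\item If $\Lambda_j(\X)$ is the same for all $j$, then $E^*=\ERS$. Otherwise, $E^*>\ERS$.
\item Fix $\kappa\geq1$. Over the systems with $\max_i\sigma_i\leq\kappa\min_i\sigma_i$,
\begin{equation}
\sup_{N=2}\frac{E^*}{\ERS}=1+\frac{\kappa}{1+\kappa},\quad
\sup_{N\geq2}\frac{E^*}{\ERS}=1+\kappa.
\end{equation}
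Both suprema are unchanged if $E^*$ is replaced by the exponent $\sup_dF(d)$ guaranteed without feedback.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:gain}.

\begin{remark}
Suppose that all success probabilities are equal. On the exponential scale, the best violation probability of the RS policy can then be almost squared for some sources, and it cannot be improved further for any. For two states, the RS policy is exponentially suboptimal whenever $p\neq q$.
\end{remark}

\section{Numerical Results}
All values in this section are evaluations of closed-form expressions. For two states, consider the policy that always transmits state $1$ and stays silent in the first $h\leq n$ slots of each sojourn in state $0$, transmitting afterwards. With $\bar y=1-y$, its violation probability is (see Appendix~\ref{app:closed})
\begin{equation}\label{closed}
V_n=\frac{pq}{p+q}\,
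\frac{s_1\bar p^{\,n}\bar s_0^{\,n+1-h}+s_0\bar p^{\,h}\bar q^{\,n}\bar s_1^{\,n+1}}
{s_1(p+\bar ps_0)+s_0\bar p^{\,h}q\bar s_1}.
\end{equation}
For $h=0$, this is the expression of \cite{SKP} with $\alpha=(1,1)$.

Table~\ref{tab} uses one of the parameter sets of \cite{SKP}. Here $\ERS=1.715$ is attained by $\alpha=(1,1)$, while $E^*=2.343$ and $x_{1,0}=0.390$. We take $h$ to be the integer nearest to $nx_{1,0}$. Waiting gains a factor of about $8$ at $n=5$ and about $190$ at $n=10$.

\begin{table}[h]
\centering
\caption{Violation probability for $p=0.8$, $q=0.1$, $s_0=0.7$, $s_1=0.8$.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$n$&$h$&RS, $\alpha=(1,1)$&Waiting $h$ slots\\\hline
5&2&$3.1\times10^{-6}$&$3.7\times10^{-7}$\\\hline
10&4&$5.8\times10^{-10}$&$3.1\times10^{-12}$\\\hline
15&6&$1.1\times10^{-13}$&$2.5\times10^{-17}$\\\hline
\end{tabular}
\end{table}

For $p=0.3$, $q=0.1$, $s_0=s_1=0.6$, and $\eta=0.5$, the RS policy of least actuation cost reported in \cite{SKP} has $\alpha=(0.155,0.615)$. Its exponent is $0.454$. Guarding raises this to $1.022$ at asymptotically the same cost and rate.

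The gain does not require memory in the source. For an i.i.d.\ source with $\mu=(0.1,0.3,0.6)$ and all $s_i=0.5$, the indices are $(0.799,1.018,1.335)$, whereas $\ERS=0.916$.

\section{Conclusions}
Under Assumption~\ref{as}, we determined the minimum consecutive error violation probability of sample-and-hold tracking up to a constant factor. The RS policy has the best exponent among policies that ignore the deadline. Using the deadline can multiply this exponent by a factor arbitrarily close to $1+\kappa$, and by no more. We have not determined the optimal feedback-free exponent of a given source with $N\geq3$, nor the optimal exponent when some $P_{-j}$ is reducible.

\appendix
\subsection{Basic Estimates}\label{app:basic}
Every sequence of horizons $T$ has a subsequence along which the countably many time averages used below converge. In the appendices, $\fr{\cdot}$ denotes the limit along such a subsequence. It is additive and invariant under time shifts. Upper bounds proved for every such subsequence hold for the limit superior. We write $f_j=\fr{X=\hat X=j}$. The positive constants $c,C$ may change from line to line, and they never depend on $n$ or $w$.

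We use the following counting principle. Suppose that $\mathcal B$ can hold only during periods that start at time zero or at an occurrence of $\mathcal A$. If each period has mean length at most $\ell$, given the history at its start, then $\fr{\mathcal B}\leq\ell\fr{\mathcal A}$.

Each $M_j(S)$ has a positive right Perron vector $v$. There are finitely many such matrices, so we may normalize all these vectors to have entries in $[\theta,1]$ for a common $\theta>0$. For a nonnegative row vector $m$ with entry sum $|m|$, multiplication by $v$ gives
\begin{equation}\label{pf}
\theta e^{-k\Lambda_j(S)}|m|\leq|mM_j(S)^k|\leq\theta^{-1}e^{-k\Lambda_j(S)}|m|.
\end{equation}
In particular, given any history, the source avoids $j$ in the next $k$ slots with probability at most $Ce^{-ka_j}$. During an error the estimate is constant, and the error ends no later than the return of the source to that estimate. Hence, uniformly over all policies and all $h\geq0$,
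\begin{equation}\label{resid}
\fr{\hat X=j,C_E\geq h}\leq C\fr{\hat X=j,C_E=h}.
\end{equation}
Taking $h=0$ and summing over $j$ gives $\max_jf_j\geq c$.

\begin{lemma}\label{surv}
Fix sets $U_1\subseteq U_2\subseteq\cdots\subseteq\X$, a policy, and a history with $X(t)=\hat X(t)=j$. Consider the event that slots $t+1,\dots,t+h$ are erroneous and that a transmission is made in each slot $t+k$, $1\leq k\leq h$, with $X(t+k)\in U_k$. Its conditional probability is at most $C\exp\big(-\sum_{k=1}^h\Lambda_j(U_k)\big)$.
\end{lemma}
\begin{proof}
Split the probability that the event holds up to step $k$ according to the value of $X(t+k)$. For $k\geq2$, the resulting row vector is entrywise at most the previous one multiplied by $M_j(U_k)$. The sets $U_k$ change at most $N$ times. Apply \eqref{pf} to each stretch on which they are constant, and absorb the first step into $C$.
\end{proof}

The next lemma is the basis of the converse. It expresses that a state which is rarely held can end only a few errors.

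\begin{lemma}\label{leak}
Fix a policy and a state $j$, and let $y_k=\fr{\hat X=j,C_E=k}$. For all $S\subseteq\X$, $k\geq1$, and $h\geq0$,
\begin{equation}\label{leakeq}
y_{k+h}\geq\theta e^{-h\Lambda_j(S)}y_k-\sum_{i\notin S}f_i.
\end{equation}
Also, $c_0y_k\leq y_{k+1}\leq y_k$ for all $k\geq0$, where $c_0\in(0,1)$ depends only on $P$ and $(s_i)$.
\end{lemma}
\begin{proof}
For $i\neq j$ and $k\geq1$, let $m_k(i)=\fr{X=i,\hat X=j,C_E=k}$. Let $r_k(i)$ be the frequency of slots $t$ in which $i$ is delivered while $\hat X(t-1)=j$ and $C_E(t-1)=k$. Then
\begin{align}
m_{k+1}(i)&=(m_kP_{-j})(i)-r_k(i),\\
r_k(i)&\leq s_i\,(m_kP_{-j})(i).
\end{align}
Use the inequality only for $i\in S$, and multiply by the Perron vector $v$ of $M_j(S)$. This gives
\begin{equation}
m_{k+1}v\geq e^{-\Lambda_j(S)}m_kv-\sum_{i\notin S\cup\{j\}}r_k(i).
\end{equation}
Every delivery of $i$ produces a slot with $X=\hat X=i$, so $\sum_kr_k(i)\leq f_i$. Iterating $h$ times and using $\theta y_k\leq m_kv\leq y_k$ proves \eqref{leakeq}.

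The bound $y_{k+1}\leq y_k$ is immediate. For $k\geq1$, the bound $y_{k+1}\geq c_0y_k$ is \eqref{leakeq} with $S=\X$ and $h=1$. For $k=0$, it follows from $y_1\geq f_j\sum_{i\neq j}P_{j,i}(1-s_i)$.
\end{proof}

\subsection{Proof of Lemma~\ref{rs}}\label{app:rs}
Let $S$ attain the maximum in \eqref{ers}, and let $\alpha$ be its indicator vector. Then $f_j=0$ for $j\notin S$. Lemma~\ref{surv} with $U_k=S$ and \eqref{resid} give $V_n\leq Ce^{-n\ERS}$.

Conversely, take any $\alpha$ and $n\geq2$, and let $S=\{i:\alpha_i\geq1/n\}$. While $j$ is held, an error evolves according to the matrix $\big(P_{i,l}(1-\alpha_ls_l)\big)_{i,l\neq j}$, which is entrywise at least $(1-1/n)M_j(S)$. By \eqref{pf} and $y_1\geq c_0f_j$, we get $V_n\geq cf_je^{-n\Lambda_j(S)}$ for every $j$. If $S\neq\emptyset$, choose $j\in S$ with $\Lambda_j(S)\leq\ERS$, and note that $f_j\geq\mu_js_j/n$. If $S=\emptyset$, choose $j$ with $f_j\geq c$, and note that $\Lambda_j(\emptyset)=\Lambda_j(\{j\})\leq\ERS$. In both cases, $V_n\geq(c/n)e^{-n\ERS}$, with $c$ independent of $\alpha$.

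For a policy independent of $n$, let $S=\{i:f_i>0\}$ and choose $j\in S$ with $\Lambda_j(S)\leq\ERS$. Lemma~\ref{leak} gives $V_n\geq y_{n+1}\geq\theta c_0f_je^{-n\ERS}$ for all $n$.\hfill$\square$

\subsection{Proof of Theorem~\ref{conv}}\label{app:conv}
We first show that the indices are maximal in the following sense.

\begin{lemma}\label{comp}
Let $u>0$ and $\phi\in[0,\infty)^N$ satisfy
\begin{equation}\label{sub}
\int_0^{\phi_j}\frac{d\gamma}{\Lambda_j(\{i:\phi_i>\gamma\})}\leq u\quad\text{for all }j.
\end{equation}
Then $\phi_j\leq u\beta_j$ for all $j$.
\end{lemma}
\begin{proof}
By scaling, assume $u=1$. If the claim fails, choose a state $j$ with the smallest index among those with $\phi_j>\beta_j$. For $\gamma<\beta_j$, no state $i$ has $\beta_i\leq\gamma<\phi_i$, so $\{i:\phi_i>\gamma\}\subseteq S_\gamma$. By \eqref{index}, the part of the integral in \eqref{sub} over $[0,\beta_j]$ is at least one. The remaining part is positive, which is a contradiction.
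\end{proof}

Fix a policy and $n$, and put $V=\fr{C_E>n}\leq V_n$. Since some $f_j$ is positive, Lemma~\ref{leak} shows that $V>0$. Define
\begin{equation}
\phi_i=\ln\max\{1,f_i/V\}.
\end{equation}
We verify \eqref{sub} with $u=n+O(1)$.

Fix $j$ with $\phi_j>0$, and let $y_k$ be as in Lemma~\ref{leak}. List zero and the distinct values $\phi_i\in(0,\phi_j]$ as $0=\gamma_0<\dots<\gamma_R=\phi_j$, where $R\leq N$. For $\gamma\in[\gamma_{l-1},\gamma_l)$, the set $\{i:\phi_i>\gamma\}$ equals $S^l=\{i:\phi_i\geq\gamma_l\}$, and
\begin{equation}
\sum_{i\notin S^l}f_i\leq NVe^{\gamma_{l-1}}.
\end{equation}

Let $k_l$ be the first $k\geq1$ with $y_k\leq Ve^{\gamma_l}$. Since $y_0=f_j=Ve^{\gamma_R}$ and $y_{n+1}\leq V$, we have $1=k_R\leq\dots\leq k_0\leq n+1$. Moreover, $y_{k_l-1}\geq Ve^{\gamma_l}$, also when $k_l=1$. Hence $y_{k_l}\geq c_0Ve^{\gamma_l}$. Applying \eqref{leakeq} with $S=S^l$, $k=k_l$, and $h=k_{l-1}-k_l$ yields
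\begin{equation}
(N+1)e^{\gamma_{l-1}}\geq\theta c_0\,e^{\gamma_l-(k_{l-1}-k_l)\Lambda_j(S^l)}.
\end{equation}
Taking logarithms, we obtain
\begin{equation}
\frac{\gamma_l-\gamma_{l-1}}{\Lambda_j(S^l)}\leq k_{l-1}-k_l+B,
\end{equation}
where $B=(\min_ia_i)^{-1}\ln\frac{N+1}{\theta c_0}$. Summing over $l$ proves \eqref{sub} with $u=n+NB$.

Lemma~\ref{comp} now gives $f_j\leq Ve^{(n+NB)\beta_j}$ for all $j$. For a given $j$, choose the horizons so that $f_j=\pi_{j,j}$. The theorem follows with $c=e^{-NBE^*}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{ach}}\label{app:ach}
Write $n'=n-w$ and $b=b(\alpha)$. A \emph{guard transmission} is one required by \eqref{guard}. A \emph{coin delivery} is a delivery in a slot where the RS coin shows heads. Since $\alpha\neq0$ and $P$ is irreducible, the mean time to the next coin delivery is at most $C$, given any history.

\emph{Duration of errors.} For $0\leq\gamma\leq\beta_j$, let $x_j(\gamma)=\int_\gamma^{\beta_j}d\xi/\Lambda_j(S_\xi)$. This function decreases strictly from $1$ to $0$. Put $U(x)=\{i:x_{j,i}<x\}$. Then $U(x_j(\gamma))=S_\gamma$ for $\gamma<\beta_j$, and a change of variables gives
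\begin{equation}\label{cov}
\int_0^{x_j(\gamma)}\Lambda_j(U(x))\,dx=\beta_j-\gamma.
\end{equation}
In the $k$th slot of an error with estimate $j$, the policy transmits every state other than $j$ in $U_k=U((k-w)/n')$. The integrand in \eqref{cov} is nondecreasing and bounded. Therefore, for $h=\lfloor w+n'x_j(\gamma)\rfloor$, we have $\sum_{k=1}^h\Lambda_j(U_k)\geq n'(\beta_j-\gamma)-C$. By Lemma~\ref{surv} and \eqref{resid},
\begin{equation}\label{tail}
\fr{\hat X=j,\ C_E\geq\lfloor w+n'x_j(\gamma)\rfloor}\leq Cf_je^{-n'(\beta_j-\gamma)}.
\end{equation}
Taking $\gamma=0$ gives
\begin{equation}\label{vsum}
\fr{C_E>n}\leq C\sum_jf_je^{-n'\beta_j}.
\end{equation}
Taking $\gamma=\beta_i<\beta_j$ shows that guard transmissions of $i$, made while $j$ is held, have frequency at most $Cf_je^{-n'(\beta_j-\beta_i)}$.

\emph{Frequency of risky estimates.} We claim that
\begin{equation}\label{fj}
f_j\leq Ce^{-n'(b-\beta_j)}\quad\text{for all }j.
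\end{equation}
This is trivial if $\beta_j\geq b$. Let $\beta_j<b$, and assume the claim for all states of larger index. The coin never selects a state of $D=\{i:\beta_i\leq\beta_j\}$, so $\hat X$ enters $D$ only through guard transmissions. The frequency of these entries is at most
\begin{equation}
C\sum_{l\notin D}\sum_{i\in D}f_le^{-n'(\beta_l-\beta_i)}\leq Ce^{-n'(b-\beta_j)}.
\end{equation}
Each stay in $D$ ends no later than the next coin delivery. The counting principle proves \eqref{fj}. Substituting it in \eqref{vsum} gives $V_n\leq Ce^{-n'b}$.

\emph{Comparison with the RS policy.} A guard transmission requires $C_E(t-1)\geq w$, so its frequency is at most $Ce^{-w\min_ja_j}$. This bounds the extra sampling rate. Now run both policies with the same source path, coins, and channel outcomes. Their estimates can differ only between a guard transmission and the next coin delivery. The counting principle bounds the frequency of disagreement by $Ce^{-cw}$, which proves the statement on $\pi_{i,j}$.\hfill$\square$

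\subsection{Proof of Theorem~\ref{free}}\label{app:free}
Since every $a_j$ is positive, $F$ is continuous. It is therefore enough to treat vectors $d$ with distinct entries; the general case follows by letting a perturbation of $d$ vanish slowly with $n$. Label the states so that $0=d_1<\dots<d_N$, and let $\delta$ be the smallest gap. Choose $K$ with $K\min_i\sigma_i\geq F(d)$.

\emph{Contents of the list.} Let $\ell(t)=\max\mathcal L(t)$ and $g_k=\fr{\ell\geq k}$, so that $\fr{j\in\mathcal L}\leq g_j$. Call a transmission of $i$ \emph{upward} if \eqref{list} holds for some $j\in\mathcal L(t-1)$ with $j<i$. In that case $A_j(t)\geq h$, where $h=\lfloor n(d_i-d_j)/a_j\rfloor+1$. Thus $j\in\mathcal L(t-h)$, and the source avoids $j$ in the following $h$ slots. For a given pair $j<i$, this has frequency at most $Cg_je^{-n(d_i-d_j)}$.

Every transmission of a state $i\geq\ell(t-1)$ is upward. Fix $k\geq2$, and consider an interval with no upward transmission of any state $i\geq k$. As long as $\ell\geq k$, only states below $\ell$ are transmitted, and state $1$ is transmitted at each of its visits. Hence $\ell$ decreases within $Kn$ visits to state $1$. Once $\ell<k$, it stays below $k$ for the rest of the interval. Thus $\ell<k$ after $NKn$ visits to state $1$, which take at most $Cn$ slots on average. The counting principle gives
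\begin{align}
g_k&\leq Cn\sum_{i\geq k}\sum_{j<i}g_je^{-n(d_i-d_j)}\notag\\
&\leq Cne^{-n\delta}g_k+Cn\sum_{j<k}g_je^{-n(d_k-d_j)}.
\end{align}
For large $n$, the first term is at most $g_k/2$. Induction from $g_1=1$ yields
\begin{equation}\label{gk}
g_k\leq Cn^{k-1}e^{-nd_k}.
\end{equation}
Every transmission is upward or occurs while $\ell(t-1)\geq2$. Hence the sampling rate tends to zero.

\emph{Violations.} The transmission times depend only on the source path. The event $\hat X(t)\notin\mathcal L(t)$ requires the last $Kn$ transmissions to fail, so its probability is at most $e^{-nF(d)}$.

Consider a slot $t$ with $X(t)=\hat X(t)=j$ that is followed by $n$ erroneous slots. If $j$ belongs to the list in slots $t,\dots,t+n-1$, then $A_j(t+k)=k$ and \eqref{list} force the transmissions required in Lemma~\ref{surv}, with $U_k=\{i:d_i<d_j+a_jk/n\}$. The sum $\sum_{k=1}^n\Lambda_j(U_k)$ is at least $nI_j$, where $I_j$ is the integral in \eqref{F}. Using \eqref{resid} and \eqref{gk}, we conclude that
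\begin{equation*}
\fr{C_E>n}\leq Cne^{-nF(d)}+C\sum_jg_je^{-nI_j}\leq Cn^Ne^{-nF(d)}.
\end{equation*}
This proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{gain}}\label{app:gain}
\emph{Part 1).} If all $\Lambda_j(\X)$ are equal, then $E^*$ and $\ERS$ both equal their common value. Otherwise, let $S$ attain the maximum in \eqref{ers}. If $S=\X$, then $\ERS$ is the level reached in the first round of elimination. Some state survives this round, so $E^*>\ERS$. If $S\neq\X$, let $j$ have the smallest index in $S$. Then $S\subseteq S_\gamma$ for $\gamma<\beta_j$, and $S_\gamma=\X$ for small $\gamma$. Strict monotonicity and \eqref{index} give $\beta_j>\Lambda_j(S)\geq\ERS$.

\emph{Upper bounds in 2).} Entrywise comparison of matrices gives
\begin{equation}
a_j+\min_i\sigma_i\leq\Lambda_j(\X)\leq a_j+\max_i\sigma_i.
\end{equation}
The choices $S=\{j\}$ and $S=\X$ in \eqref{ers} show that $a_j\leq\ERS$ and $\min_i\sigma_i\leq\ERS$. By \eqref{index}, $\beta_j\leq\Lambda_j(\X)\leq(1+\kappa)\ERS$.

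For two states, put $z=a_1/\ERS\leq1$. Since $\beta_0\leq\ERS$ and $\sigma_0\leq\kappa\ERS$, equation \eqref{two} gives $E^*/\ERS\leq z+\kappa/(z+\kappa)$. For $\kappa\geq1$, the right side is nondecreasing in $z\geq0$, so it is at most $1+\kappa/(1+\kappa)$.

By Corollary~\ref{main} and Theorem~\ref{free}, $F(d)\leq E^*$. It remains to show that $F(d)/\ERS$ can approach both bounds.

\emph{Sharpness for two states.} Take $a_1=\sigma_1$ and $\sigma_0=\kappa\sigma_1$, and let $q\to0$. By \eqref{two}, $E^*/\ERS\to1+\kappa/(1+\kappa)$. For two states, we have already found $d$ with $F(d)=E^*$.

\emph{Construction for many states.} Fix integers $H>\kappa+3$ and $m\geq2$. Partition $\X$ into blocks $G_0,\dots,G_H$ with $|G_k|=m^{H-k}$. Arrange the states on a line, with the even blocks in increasing order followed by the odd blocks in decreasing order:
\[
G_0,\ G_2,\ G_4,\ \dots,\ G_5,\ G_3,\ G_1.
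\]
The set $W_k=G_k\cup\dots\cup G_H$ is an interval. For $k<H$, it has $G_k$ at one end and $G_{k+1}$ at the other. Therefore, with $W_{H+1}=\emptyset$, the sets
\begin{equation}
T_0=W_1,\qquad T_k=G_{k-1}\cup W_{k+1}\quad(1\leq k\leq H)
\end{equation}
are distinct intervals. Assign a cost $c_{i,l}$ to every ordered pair of states as follows.
\begin{itemize}
\item A \emph{forward edge}, from a state to its right neighbor, costs $0$.
\item A \emph{return edge}, from the last state of $T_k$ to its first state, costs $0$ for $k=0$ and $|T_k|$ for $k\geq1$.
\item Every other pair, including each loop, costs $N(1+\kappa)$.
\end{itemize}
Let $\omega_i=1$ on $G_1$ and $\omega_i=\kappa$ elsewhere. For $L>0$, set $\sigma_i=L\omega_i$ and $P_{i,l}=e^{-Lc_{i,l}}/Z_i$, where $Z_i$ normalizes row $i$. Every state has an outgoing edge of cost zero, so $1\leq Z_i\leq N$. The matrix $P$ is positive, and Assumption~\ref{as} holds.

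If $\zeta$ is the largest geometric mean of the entries of a nonnegative matrix of order at most $N$ along a simple cycle, its spectral radius lies in $[\zeta,N\zeta]$. This standard fact follows by decomposing long walks into simple cycles and one simple path. It gives
\begin{equation}\label{trop}
|\Lambda_j(S)-L\chi_j(S)|\leq\ln N,
\end{equation}
where, with $Q$ ranging over the simple cycles that avoid $j$,
\begin{equation}
\chi_j(S)=\min_Q\frac1{|Q|}\Big(\sum_{(i,l)\in Q}c_{i,l}+\sum_{i\in Q\cap S}\omega_i\Big).
\end{equation}

A simple cycle with an edge of the third kind has mean cost at least $1+\kappa$. Any other simple cycle moves to the right only by unit steps. On its way from its leftmost to its rightmost state, it visits all intermediate states in order, and it must then close with one return edge. Hence it is the cycle through one of the intervals $T_k$.

\emph{The RS exponent is small.} Given $S\neq\emptyset$, let $k$ be the least integer with $S\cap G_k\neq\emptyset$, and take $j\in S\cap G_k$. The cycle $T_k$ avoids $j$. If $k\geq1$, it meets $S$ only in $W_{k+1}$, so $\chi_j(S)\leq1+\kappa|W_{k+1}|/|G_{k-1}|$. If $k=0$, then $\chi_j(S)\leq1+\kappa|W_2|/|G_1|$. Since $|W_l|\leq2m^{H-l}$, both bounds are at most $1+2\kappa/m$. By \eqref{trop},
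\begin{equation}
\ERS\leq L(1+2\kappa/m)+\ln N.
\end{equation}

\emph{The list policy has a large exponent.} Put $\varepsilon=(1+\kappa)/(H-2)<1$, and let $d_j=L\varepsilon(H-k)$ for $j\in G_k$. If $k\leq2$, then $d_j\geq L(1+\kappa)$.

Now let $j\in G_k$ with $k\geq3$. The intervals $T_l$ that avoid $j$ are those with $l=k$ or $l\geq k+2$. Each has mean edge cost one and lies in $W_{k-1}$, on which $\omega_i=\kappa$. Thus $\chi_j(\emptyset)=1$ and $\chi_j(W_{k-1})=1+\kappa$. The set in \eqref{F} contains $W_{k-1}$ as soon as $x>L\varepsilon/a_j$, and $L\varepsilon/a_j\to\varepsilon$ as $L\to\infty$. Combining the two ranges of $k$, we obtain
\begin{equation}
\liminf_{L\to\infty}\frac{F(d)}{\ERS}\geq\frac{(1-\varepsilon)(1+\kappa)}{1+2\kappa/m}.
\end{equation}
Letting $H$ and $m$ grow completes the proof.\hfill$\square$

\subsection{Proof of Equation \eqref{closed}}\label{app:closed}
Put $D_0=p+\bar ps_0$ and $D_1=q+\bar qs_1$. A sojourn in state $0$ contains a delivery with probability $\psi_0=\bar p^{\,h}s_0/D_0$, and a sojourn in state $1$ does so with probability $\psi_1=s_1/D_1$. These events are independent across sojourns. Hence, in steady state, a sojourn in state $i$ starts with the receiver holding $1-i$ with probability $\psi_{1-i}/(\psi_0+\psi_1-\psi_0\psi_1)$.

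Given such a start, the mean number of slots with $C_E>n$ is $\bar p^{\,n}\bar s_0^{\,n+1-h}/D_0$ for $i=0$ and $\bar q^{\,n}\bar s_1^{\,n+1}/D_1$ for $i=1$. Sojourns in each state start at rate $pq/(p+q)$. Multiplying these three factors and summing over $i$ gives \eqref{closed}.\hfill$\square$

\end{document}
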